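# Bayesian Optimisation with Unknown Hyperparameters: Regret Below the Minimax Rate on Every Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Bayesian Optimisation (BO) usually presuppose that the kernel length scale, the norm of the objective and the noise level are known. Ziomek, Adachi and Osborne (2024) dispensed with the first two, at the price of a slowly diverging factor over the regret bound of GP-UCB, a bound that is itself above the minimax rate. We introduce Budget Balancing (BB), which needs none of the three and allows a different length scale in each coordinate. On every fixed objective on the cube, its regret is of smaller order than the minimax regret with *known* hyperparameters. For the RBF kernel, and indeed for every real-analytic objective, the regret is $O(\sqrt T)$, with no logarithmic factor. For the $\nu$-Matérn kernel it is $o(T^{(\nu+d)/(2\nu+d)})$. We show that neither rate can be improved. We also prove bounds that hold uniformly over norm balls. In the isotropic Matérn case, these determine the price of unknown hyperparameters up to a constant.

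## 1 Introduction

Bayesian Optimisation searches for the maximum of a black-box function by fitting a surrogate model to noisy evaluations. The length scale of the model governs how far each evaluation is extrapolated. If it is too long, a narrow peak may never be found. If it is too short, evaluations are wasted. The data collected so far cannot settle the choice, since they say little about unvisited regions.

A-GP-UCB [1] responds by shrinking the length scale along a growth function $g(T)\to\infty$, which multiplies the regret bound of GP-UCB by $g(T)^d$. LB-GP-UCB [2] balances several length scales and lowers this factor to $d\ln g(T)$. The factor still diverges, and the bound it multiplies is polynomially above the minimax rate for Matérn kernels. Anisotropic length scales and unknown noise are left open in [2].

The divergence arises because every candidate model is charged as much regret as the best one. We instead give each candidate its own exploration budget and make it responsible for a single box of the domain. Two observations then drive the analysis. First, a box can use up its budget only if its suboptimality is comparable to the accuracy at which it is explored, so a region is expensive at only a few resolutions. Second, every analytic function has a maximiser that is isolated in some dyadic slice of the domain, and near that point one polynomial model remains adequate at all horizons. Our contributions are as follows.

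- We determine the best regret rate attainable on every fixed function: $O(\sqrt T)$ for the RBF kernel and $o(T^{(\nu+d)/(2\nu+d)})$ for the Matérn kernel. BB attains both without knowing the length scales, the norm or the noise level.
- For the Matérn kernel, we prove a worst-case bound with no logarithm of $T$. In the isotropic case, its dependence on the length scale and norm matches a lower bound up to a constant.
- For the RBF kernel, we show that a larger budget gives worst-case regret within $\sqrt{\ln\ln T}$ of the minimax rate.

## 2 Problem Statement and Preliminaries

Let $\mathcal X\subset[0,1]^d$ be compact and nonempty. At step $t$ we choose $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$. Given the past and $x_t$, the noise satisfies $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$. We write
$$f^\star=\max_{\mathcal X}f,\qquad r(x)=f^\star-f(x),\qquad R_T=\sum_{t\le T}r(x_t).$$

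For $\theta\in(0,\infty)^d$, let $k^\theta(x,x')=k((x-x')/\theta)$, with coordinatewise division. Here $k(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ for a probability measure $\mu$. The RBF kernel $k(x)=e^{-|x|^2}$ has $\mu=N(0,2I)$. For the $\nu$-Matérn kernel, $\mu$ has density proportional to $(2\nu+|\xi|^2)^{-\nu-d/2}$.

Let $\mathcal F(\theta,B)$ be the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of $k^\theta$ on $\mathbb R^d$. Its members satisfy $|f|\le B$. Working on $\mathbb R^d$ loses nothing, since RKHS functions on $\mathcal X$ extend with the same norm. The algorithm knows the kernel family and $\nu$, but not $\theta$, $B$ or $\sigma$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $\nu$ and may change between occurrences.

Define
$$\alpha=\frac{\nu+d}{2\nu+d},\qquad N_T=\Big(\frac{\ln T}{\ln\ln T}\Big)^d,\qquad V_T(L,\sigma)=\sigma^{\frac{2\nu}{2\nu+d}}L^{\frac d{2\nu+d}}T^\alpha .$$
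We call $L=B(\theta_1\cdots\theta_d)^{-\nu/d}$ the *roughness* of a Matérn ball.

On the cube, the maximum information gain $\gamma_T$ has order $N_T\ln T$ for RBF and $T^{d/(2\nu+d)}$ for Matérn [3]. For fixed hyperparameters, Theorem 4.1 of [2] gives $R_T=O(\gamma_T\sqrt T\ln g(T))$. With Gaussian noise, the minimax regret for known hyperparameters is $\Omega(\sqrt{TN_T})$ for RBF [4] and $\Omega(T^\alpha)$ for Matérn [5].

We use the kernel only through polynomial approximation. Let $\mathcal P_m$ denote the polynomials of total degree at most $m$, and let $\eta_m(f,Q)=\min_{P\in\mathcal P_m}\sup_Q|f-P|$. Boxes are closed and axis-parallel, and may have sides of length zero. The next result is proved in Appendix A.

**Proposition 2.1.** *Let $f\in\mathcal F(\theta,B)$, and let $Q$ be a box such that $\{x/\theta:x\in Q\}$ has diameter at most $h$.*

- *For the RBF kernel, any $m$ and any $\Xi>0$,*
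$$\eta_m(f,Q)\le CB\Big[\Big(\frac{eh\Xi}{m+1}\Big)^{m+1}+e^{-\Xi^2/16}\Big].$$
- *For the Matérn kernel and $m=\lfloor\nu\rfloor$, we have $\eta_m(f,Q)\le CBh^\nu$. For fixed $f$, moreover, $\eta_m(f,Q)=o(h^\nu)$ as $h\to0$, uniformly in $Q$.*

## 3 Budget Balancing

Fix an arbitrary guess $\sigma_0>0$ of the noise level. A *candidate* $u=(Q_u,m_u,b_u)$ consists of a box that meets $\mathcal X$, a degree and a budget $b_u>0$. We set
$$D_u=\binom{m_u+d}{d},\qquad \Delta_u=\frac{\sigma_0^2D_u\ln(m_u+2)}{b_u},\qquad a_u=(b_u^2\Delta_u)^{1/3}.$$
Informally, $\Delta_u$ is the accuracy that a regret of $b_u$ can buy.

Each candidate runs phased elimination [6] on its own data. We drop the subscript $u$ and put $A_0=Q\cap\mathcal X$, $\ell_p=2^pD^2$ and $\tau_p=a\ell_p^{-2/3}/100$. Phase $p=0,1,\dots$ has three steps.

1. Let $\Phi$ be a basis of the restrictions of $\mathcal P_m$ to $A_p$. Choose a distribution $\pi$ on at most $D^2$ points of $A_p$ such that $\Phi(x)^\top(\mathbb E_\pi\Phi\Phi^\top)^{-1}\Phi(x)\le D$ on $A_p$. It exists by the Kiefer–Wolfowitz theorem [7, Theorem 21.1].
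2. Query each support point $x$ exactly $\lceil\ell_p\pi(x)\rceil$ times, which takes at most $2\ell_p$ queries. Let $\hat f_p$ be the least-squares fit to these observations in the span of $\Phi$.
3. Set $A_{p+1}=\{x\in A_p:\hat f_p(x)\ge\max_{A_p}\hat f_p-2\tau_p\}$.

All choices follow fixed measurable rules. Queries in phases $p\ge1$ are called *scored*. If $u$ has made $n\ge1$ scored queries, with mean observation $\bar y_u$, its index is
$$I_u=\bar y_u+a_un^{-2/3}-\Delta_u .$$

> **Algorithm 1: Budget Balancing (BB)**
>
> **Require:** horizon $T$; noise guess $\sigma_0$; finite candidate set $\mathcal U$.
>
> 1. Let each candidate complete phase 0 and make one scored query.
> 2. At each later step, let a candidate with the largest index make its next query.
> 3. Stop as soon as $T$ queries have been made in total.

The candidate sets are built from a budget $E$, which takes over the role of the growth function.

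**Definition 3.1 (RBF candidates).** Let $E\ge\sigma_0\sqrt T$. Fix, independently of $T$, an enumeration $(Q_i,m_i)_{i\ge1}$ of all pairs consisting of a degree and a box in $[0,1]^d$ that has dyadic rational corners and meets $\mathcal X$. Let it start with $([0,1]^d,0)$.

- The *local list* is $(Q_i,m_i,E/i^2)_{i\ge1}$.
- The *global list*, used when $T\ge16$, is $([0,1]^d,\,2^{i-1}\lceil4\ln T/\ln\ln T\rceil,\,E/i^2)_{i\ge1}$.

From each list, $\mathcal U$ takes the longest initial segment with $\sum D_u^2\le T^{1/4}$.

**Definition 3.2 (Matérn candidates).** Fix an arbitrary guess $L_0>0$ of the roughness. Put $E=V_T(L_0,\sigma_0)$ and $\bar K=T^{(d+\nu/2)/(2\nu+d)}$. For $j\in\{0,1,\dots\}^d$, *grid $j$* divides $[0,1]^d$ into $K_j=2^{j_1+\dots+j_d}$ boxes with sides $2^{-j_i}$. Its skew and weight are
$$s(j)=\max j-\min j,\qquad w_j=(1+s(j))^{-(d+1)}.$$
The grid is *used* if $K_j\le w_j\bar K$. The set $\mathcal U$ consists of the candidates $(Q,\lfloor\nu\rfloor,Ew_j/K_j)$, where $Q$ belongs to a used grid $j$ and meets $\mathcal X$.

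The Matérn budgets add up to order $E\ln T$. We will show that most of this amount is never spent.

## 4 Regret Bounds and Proof Sketch

For $\delta\in(0,1)$, put
$$\kappa=1+\frac{\sigma^2}{\sigma_0^2}\ln\frac e\delta,\qquad H=\max\{2,\,B,\,\sigma,\,\sigma_0^{\pm1},\,L_0^{\pm1},\,\theta_1^{\pm1},\dots,\theta_d^{\pm1},\,\ln(1/\delta)\},$$
omitting $L_0$ in the RBF case. The algorithm does not use $\delta$. If $\sigma$ and $\delta$ are given, as in [2], choosing $\sigma_0^2=\sigma^2\ln(e/\delta)$ makes $\kappa=2$.

**Theorem 4.1 (RBF).** *Run BB with the candidates of Definition 3.1.*

*(a) Let $E=\sigma_0\sqrt T$, and let $\mathcal X$ be semianalytic, for example a box, ball or polytope. Let $f$ be real-analytic near $\mathcal X$, as is every member of every RBF RKHS. There is a constant $C_f$, independent of $T$ and $\delta$, such that with probability at least $1-\delta$,*
$$R_T\le C_f\ln^2(e/\delta)\sqrt T .$$
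*In particular, $\mathbb ER_T=O(\sqrt T)$.*

*(b) For any compact $\mathcal X$, $T\ge16$ and $f\in\mathcal F(\theta,B)$, with probability at least $1-\delta$,*
$$R_T\le H^C+C\kappa^2\big(E+\sigma_0^2T\,\Gamma/E\big),$$
*where $\Gamma=M^d\ln^3M$ and $M=\ln T/\min\{1,\theta_{\min}\}$. For $T\ge T_0(d,\theta)$, the bound also holds with $\Gamma=N_T\ln\ln T$.*

**Theorem 4.2 (Matérn).** *Run BB with the candidates of Definition 3.2, on any compact $\mathcal X$ and for any $\nu>0$.*

*(a) For every fixed $f$ in the RKHS, $\mathbb ER_T=o(T^\alpha)$.*

*(b) Let $f\in\mathcal F(\theta,B)$, $\rho=\max\{1,L/L_0\}$ and $\chi=(1+\ln(\theta_{\max}/\theta_{\min}))^{d+1}$. With probability at least $1-\delta$,*
$$R_T\le H^C+C\kappa^2\chi\,\rho^{\frac d{\nu+d}}\,V_T(L_0,\sigma_0).$$

*Proof (sketch).* The full proofs are in Appendices B–D. Suppose one candidate contains a maximiser and models $f$ well on its box. Its index then stays above $f^\star-z$ for a small $z$, and so does the index of every selected candidate. From this alone we deduce
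$$R_T\lesssim Tz+\sum_ub_u\min\Big\{1,\ \frac{r_u^+}{\Delta_u},\ \sqrt{\frac{\Delta_u}{r_u^-+z}}\Big\}$$
up to noise and start-up terms, where $r_u^-$ and $r_u^+$ are the smallest and largest values of $r$ on $Q_u\cap\mathcal X$.

For analytic $f$, we slice the domain until a maximiser is isolated. The Łojasiewicz inequality then makes the error of a fixed Taylor polynomial a small multiple of $r$. One fixed local candidate therefore achieves $z=O(T^{-1/2})$.

For the Matérn kernel, the Remez inequality shows that each region contributes a geometric series over the resolutions, which gives (b). For fixed $f$, almost every point eventually has suboptimality either far above or far below all relevant accuracies, which gives (a). ∎

**Optimality.** Appendix F proves the following converses.

**Theorem 4.3.** *Let $\mathcal X=[0,1]^d$, let the noise be independent $N(0,\sigma^2)$, and fix $\theta$ and $B$. Consider any algorithm, which may know $\theta$, $B$, $\sigma$ and $T$.*

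*(a) For the RBF kernel, some $f\in\mathcal F(\theta,B)$ has $\limsup_T\mathbb ER_T/\sqrt T>0$.*

*(b) For the Matérn kernel and any positive sequence $\varepsilon_T\to0$, some $f\in\mathcal F(\theta,B)$ has $\limsup_T\mathbb ER_T/(\varepsilon_TT^\alpha)=\infty$.*

*(c) For the Matérn kernel and large $T$, $\sup_{\mathcal F(\theta,B)}\mathbb ER_T\ge cV_T(L,\sigma)$. Suppose also that $\mathbb ER_T\le\Lambda V_T(L_0,\sigma)$ throughout a fixed ball of roughness $L_0$, for a constant $\Lambda$. Then for large $T$,*
$$\sup_{\mathcal F(\theta,B)}\mathbb ER_T\ge c\,\Lambda^{-\frac\nu{\nu+d}}(L/L_0)^{\frac d{\nu+d}}\,V_T(L_0,\sigma).$$

Both fixed-function rates are therefore sharp. In the isotropic case $\chi=1$, and part (c) shows that any algorithm that is rate-optimal at its initial guess must pay the factor $\rho^{d/(\nu+d)}$. Table 1 compares the rates.

*Table 1: Dependence of regret bounds on $T$, on the cube.*

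| | RBF | Matérn |
|---|---|---|
| A-GP-UCB [1] | $\sqrt T\,N_T\ln T\cdot g(T)^d$ | $T^{\alpha+\frac d{4\nu+2d}}g(T)^d$ |
| LB-GP-UCB [2] | $\sqrt T\,N_T\ln T\cdot\ln g(T)$ | $T^{\alpha+\frac d{4\nu+2d}}\ln g(T)$ |
| Known hyperparameters [4] | $\sqrt{TN_T\ln T}$ | $T^\alpha$ if $\nu<2$, else $T^\alpha\sqrt{\ln T}$ |
| Minimax lower bound [4, 5] | $\sqrt{TN_T}$ | $T^\alpha$ |
| BB, worst case | $\sqrt{TN_T\ln\ln T}$ | $T^\alpha$ |
| BB, every fixed $f$ | $\sqrt T$ | $o(T^\alpha)$ |

The two Matérn entries for BB hold with the same tuning. The two RBF entries use $E=\sigma_0\sqrt{TN_T\ln\ln T}$ and $E=\sigma_0\sqrt T$ respectively. With the smaller budget, the worst-case bound is $\sqrt T\,N_T\ln\ln T$, which is still below the oracle bound $\gamma_T\sqrt T$ used in [2].

**Extension to unknown noise scale and horizon.** The theorems hold for any $\sigma_0$, so a wrong guess does not affect the rate in $T$. For Gaussian noise, Appendix E also recovers the optimal dependence on $\sigma$ in Theorem 4.2(b), using a constant number of repeated queries. It removes the need to know $T$ as well.

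## 5 Related Work

The closest works are [1] and [2], whose frequentist setting we adopt. The latter builds on regret balancing [8]. Wang [9] analyses maximum likelihood estimation of hyperparameters when $f$ is drawn from a Gaussian process prior. For known hyperparameters, the sharpest worst-case bounds we are aware of are those of Ma and Scarlett [4], listed in Table 1.

The cost of adapting to unknown smoothness was studied by Locatelli and Carpentier [10] and Hadiji [11], and for kernels by Liu and Singh [12]. The one-dimensional Hölder analogue of the exponent $d/(\nu+d)$ appears in [11], up to logarithmic factors. Theorem 4.3(c) adapts the hidden-bump arguments of these papers and of [5]. Our addition is an upper bound that matches it up to a constant.

For individual functions, Bull [13] obtains $\sqrt T$ regret up to logarithms when there are finitely many well-behaved maxima. Shekhar and Javidi [14] give instance-dependent bounds for kernel bandits. Our fixed-function results make no assumption on the set of maximisers or on the growth of $r$.

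Several of our tools are borrowed. Selecting base algorithms by a shifted upper confidence index is due to Cutkosky, Das and Purohit [15], and such shifts appear in Lattimore's unbalanced MOSS [16]. Local polynomial bandits under a master algorithm were used by Liu, Wang and Singh [17] and applied to kernels by Lee and Javidi [18]. Misspecification proportional to the suboptimality was introduced in [19] and analysed for phased elimination in [20]. Lemma B.2 is a known construction of polynomial meshes [21]. The two-point step in Theorem 4.3(a) follows the usual argument for quadratics [22].

## 6 Conclusions

We have shown that, without knowing the length scales, the norm or the noise level, one can optimise every fixed RBF or Matérn function on the cube with regret of smaller order than the minimax rate. The fixed-function rates we obtain are the best possible.

The results have limitations. They are theoretical: we report no experiments, have not optimised constants, and do not bound the cost of computing the designs. The constant $C_f$ and the speed of convergence in Theorem 4.2(a) necessarily depend on $f$. We have not shown that the factors $\chi$ and $\sqrt{\ln\ln T}$ are needed, nor whether one tuning can give both RBF rates in Table 1. Finally, our surrogates are polynomials, and it would be useful to have the same guarantees for Gaussian process posteriors.

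## A Proof of Proposition 2.1

Every $f\in\mathcal F(\theta,B)$ has the form $f(x)=\int e^{i\xi\cdot(x/\theta)}\varphi(\xi)\,d\mu(\xi)$ with $\|\varphi\|_{L^2(\mu)}\le B$. For Gaussian $\mu$, this also shows that $f$ is entire.

Fix $x_0\in Q$ and put $n=m+1$. Discard the frequencies $|\xi|>\Xi$. For the others, replace the factor $e^{i\xi\cdot((x-x_0)/\theta)}$ by its Taylor polynomial of degree $m$. Taking real parts gives
$$\eta_m(f,Q)\le\int_{|\xi|\le\Xi}|\varphi|\frac{(h|\xi|)^n}{n!}\,d\mu+\int_{|\xi|>\Xi}|\varphi|\,d\mu .$$
The RBF claim follows from Cauchy–Schwarz, $n!\ge(n/e)^n$ and $\mu(|\xi|>\Xi)\le2^{d/2}e^{-\Xi^2/8}$.

For Matérn, take $\Xi=1/h$, so that $\eta_m\le\int|\varphi|\min\{1,h|\xi|\}^nd\mu$. Since $n>\nu$, scaling gives
$$\int\min\{1,h|\xi|\}^{2n}|\xi|^{-2\nu-d}d\xi=Ch^{2\nu},$$
and Cauchy–Schwarz yields $\eta_m\le CBh^\nu$. Splitting the integral at a fixed radius $\Xi'$ gives instead
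$$\eta_m\le B(h\Xi')^n+Ch^\nu\|\varphi1_{|\xi|>\Xi'}\|_{L^2(\mu)}.$$
Divide by $h^\nu$, let $h\to0$, and then let $\Xi'\to\infty$. ∎

## B General Candidate Case

Here $\mathcal U$ is any finite candidate set, and $f$ is continuous with $|f|\le B$ on $\mathcal X$. Let $G_u(n)$ and $S_u(n)$ be the sums of $r(x_t)$ and of $\epsilon_t$ over the first $n$ scored queries of $u$. We use the maximal Azuma inequality: for predictable weights $v_t$ with $\sum_tv_t^2\le W$ surely, and $y>0$,
$$\mathbb P\Big(\max_n\sum_{t\le n}v_t\epsilon_t\ge y\Big)\le e^{-y^2/(2\sigma^2W)}.\tag{1}$$

**Lemma B.1.** *Let $a,\zeta,v,\ell_0>0$ and $\ell_p=2^p\ell_0$. If $\lambda=\sqrt{a^3\zeta}/v\ge1$, then*
$$\sum_{p\ge0}\exp\big(-\ell_p(a\ell_p^{-2/3}+\zeta)^2/v\big)\le Ce^{-\lambda}.$$

*Proof.* Put $t_p=\ell_p(\zeta/a)^{3/2}$. Since $t_p^{-1/3}+t_p\ge1$,
$$\frac{\ell_p(a\ell_p^{-2/3}+\zeta)^2}{v}\ge\frac{a^2\ell_p^{-1/3}+\zeta^2\ell_p}{v}=\lambda(t_p^{-1/3}+t_p)\ge\lambda-1+t_p^{-1/3}+t_p .$$
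The $t_p$ double at each step, so $\sum_p\exp(-t_p^{-1/3}-t_p)\le C$. ∎

**Lemma B.2.** *Every nonempty compact $A\subset\mathbb R^d$ has a subset $Z$ of at most $(m+2)^{2d}$ points such that $\sup_A|P|\le e^{2d}\max_Z|P|$ for all $P\in\mathcal P_m$.*

*Proof.* Let $q=\lceil\ln(m+2)\rceil$. The restrictions of $\mathcal P_{mq}$ to $A$ form a space of dimension $n\le(m+2)^{2d}$. Choose $n$ points $Z\subset A$ maximising the absolute determinant of a basis evaluated at them. By Cramer's rule, the associated Lagrange functions are bounded by 1 on $A$. Interpolating $P^q$ gives $\sup_A|P|^q\le n\max_Z|P|^q$, and $n^{1/q}\le e^{2d}$. ∎

We call $u$ *$\eta$-well-specified*, for $\eta\ge0$, if $Q_u$ contains a maximiser $x^\star$ of $f$ over $\mathcal X$ and some $P\in\mathcal P_{m_u}$ satisfies
$$|f-P|\le\eta+\frac{\min\{r,8\tau_0\}}{100\sqrt{D_u}}\quad\text{on }Q_u\cap\mathcal X,\tag{2}$$
where $\tau_0$ is the first threshold of $u$.

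**Lemma B.3.** *There is $C_1=C_1(d)$ with the following property. If $u$ is $\eta$-well-specified, then with probability at least $1-\delta/2$, whenever its index is defined,*
$$I_u\ge f^\star-C_1(\kappa^2\Delta_u+\sqrt{D_u}\,\eta).$$

*Proof.* We drop the subscript $u$. Let $\zeta=(C_0\kappa)^2\Delta$ for a large $C_0=C_0(d)$. Then
$$\sqrt{a^3\zeta}=C_0\kappa b\Delta\ge C_0\sigma^2D\ln(m+2)\ln(e/\delta).\tag{3}$$

*Noise.* In phase $p$ we have $\hat f_p(x)=\sum_tv_t(x)y_t$. The least-squares weights are determined at the start of the phase and reproduce $\mathcal P_m$ on $A_p$. The design gives $\sum_tv_t(x)^2\le D/\ell_p$ for $x\in A_p$, and hence $\sum_t|v_t(x)|\le\sqrt{2D}$. Let $\mathcal E_p(x)=\sum_tv_t(x)\epsilon_t$, which is the restriction of a member of $\mathcal P_m$. We claim that, with probability at least $1-\delta/2$,
$$\sup_{A_p}|\mathcal E_p|\le\tau_p/4+\zeta,\qquad S(n)\ge-an^{1/3}/2-n\zeta\tag{4}$$
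for every completed phase $p$ and every $n$ that is reached.

Whether $u$ queries at a given step is predictable, so (1) applies with zero weights at the other steps. By Lemma B.2, the first inequality in (4) fails with probability at most
$$2(m+2)^{2d}\sum_p\exp\Big(-\frac{\ell_p(a\ell_p^{-2/3}+\zeta)^2}{C\sigma^2D}\Big).$$
Applying (1) on each range $2^p\le n<2^{p+1}$, the second fails with probability at most
$$\sum_p\exp\Big(-\frac{2^p(a2^{-2p/3}+\zeta)^2}{16\sigma^2}\Big).$$
By Lemma B.1 and (3), both are at most $\delta/4$ when $C_0$ is large. From now on, assume (4).

*Elimination.* Let $e_p=\sup_{A_p}|\hat f_p-f|$, and call phase $p$ accurate if $e_p\le\tau_p$. If $x^\star\in A_p$, the elimination rule gives $r\le2\tau_p+2e_p$ on $A_{p+1}$. If the phase is also accurate, then $x^\star\in A_{p+1}$.

Suppose all phases before $p$ are accurate. Then $x^\star\in A_p$. Also $\min\{r,8\tau_0\}\le8\tau_p$ on $A_p$: this is trivial for $p=0$, and otherwise follows from $r\le4\tau_{p-1}$. By (2), (4) and $1+\sqrt{2D}\le3\sqrt D$,
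$$e_p\le3\sqrt D\sup_{A_p}|f-P|+\sup_{A_p}|\mathcal E_p|\le3\sqrt D\eta+\zeta+\tau_p/2 .$$
If $p$ is the first inaccurate phase, it follows that $e_p\le6\sqrt D\eta+2\zeta$. Then
$$r\le4e_p\le\zeta':=24\sqrt D\eta+8\zeta$$
on $A_{p+1}$, and on all later sets because they are nested. In every case, therefore, $r\le4\tau_p+\zeta'$ on $A_{p+1}$ for each completed phase $p$.

*Index.* If the $n$th scored query belongs to phase $p+1$, then $n\le2(\ell_1+\dots+\ell_{p+1})\le8\ell_p$. Its regret is thus at most $0.16\,an^{-2/3}+\zeta'$. Summing gives $G(n)\le an^{1/3}/2+n\zeta'$. By (4),
$$I=f^\star+\frac{S(n)-G(n)+an^{1/3}}n-\Delta\ge f^\star-\zeta-\zeta'-\Delta .\qquad∎$$

Recall that $r_u^-$ and $r_u^+$ are the minimum and maximum of $r$ on $Q_u\cap\mathcal X$. Define
$$c_u(z)=\min\Big\{1,\ \frac{r_u^+}{\Delta_u},\ \sqrt{\frac{\Delta_u}{r_u^-+z}}\Big\}.$$

**Lemma B.4.** *Let $u^\star\in\mathcal U$ be $\eta$-well-specified, and fix $z\ge C_1(\kappa^2\Delta_{u^\star}+\sqrt{D_{u^\star}}\,\eta)$. With probability at least $1-\delta$,*
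$$R_T\le2Tz+\sum_ub_uc_u(z)+\mathrm{Rem},$$
*where*
$$\mathrm{Rem}=C\sigma\sqrt{T\ln(e/\delta)}+C\big(B+\sigma\sqrt{\ln(eT/\delta)}\big)\sum_uD_u^2 .$$

*Proof.* Assume the event of Lemma B.3 for $u^\star$. Let $n_u$ be the number of scored queries of $u$ just before its last selection in step 2 of Algorithm 1, or zero if there is no such selection. At that selection, $I_u\ge I_{u^\star}\ge f^\star-z$. Dropping subscripts and writing $W=S(n)+nz$, this reads
$$G(n)+n\Delta\le(b^2\Delta n)^{1/3}+W,\tag{5}$$
which also holds when $n=0$. For every $y>0$, the AM–GM inequality gives
$$(b^2\Delta n)^{1/3}\le\tfrac13ny+\tfrac23b\sqrt{\Delta/y}.$$

Taking $y=\Delta$ in (5) yields $G(n)+\frac23n\Delta\le\frac23b+W$. Since $0\le G(n)\le nr^+$, we obtain both
$$G(n)\le b+W\qquad\text{and}\qquad G(n)\le\frac{r^+}\Delta\Big(b+\frac32W\Big).$$
Taking $y=r^-+z$ and using $nr^-\le G(n)$ yields
$$G(n)\le b\sqrt{\frac{\Delta}{r^-+z}}+\frac12nz+\frac32W .$$
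Choose the bound corresponding to the smallest term in $c_u(z)$. It gives
$$G_u(n_u)\le b_uc_u(z)+2n_uz+\lambda_uS_u(n_u),$$
where $\lambda_u\in[0,3/2]$ is deterministic.

We now sum over $u$, noting that $\sum_un_u\le T$. Each candidate has at most $2D_u^2+1$ queries not counted in $G_u(n_u)$, and at most one of them is scored. These queries contribute at most $6B\sum_uD_u^2$. If $u_t$ is the candidate that queries at step $t$, then
$$\sum_u\lambda_uS_u(n_u)\le\sum_{t\text{ scored}}\lambda_{u_t}\epsilon_t+\tfrac32|\mathcal U|\max_{t\le T}|\epsilon_t| .$$
By (1) and a union bound, with probability at least $1-\delta/2$, the sum on the right is at most $C\sigma\sqrt{T\ln(e/\delta)}$ and the maximum is at most $C\sigma\sqrt{\ln(eT/\delta)}$. ∎

## C Proof of Theorem 4.1

We use two facts from [23]. First, a compact semianalytic set has finitely many connected components. Second, let $F_1,F_2$ be analytic near such a set, and suppose that every zero of $F_1$ in the set is a zero of $F_2$. Then $|F_1|\ge c'|F_2|^q$ on the set for some $c',q>0$. This is the Łojasiewicz inequality.

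**Lemma C.1.** *Under the assumptions of Theorem 4.1(a), there are a box $Q\subset[0,1]^d$ with dyadic corners that contains a maximiser, a degree $m$, and $P\in\mathcal P_m$ such that*
$$|f-P|\le\frac r{100\sqrt D}\quad\text{on }Q\cap\mathcal X,\qquad D=\binom{m+d}d .$$

*Proof.* The set $\mathcal M$ of maximisers is compact and semianalytic. Start with $Q=[0,1]^d$. If $\mathcal M\cap Q$ is infinite, one of its finitely many components contains two points that differ in some coordinate. By connectedness, this coordinate takes a dyadic value on the component. Freeze the coordinate at that value. The new box has lower dimension and still meets $\mathcal M$. After at most $d$ steps, $\mathcal M\cap Q$ is finite and nonempty.

Pick $x^\star\in\mathcal M\cap Q$. Shrink $Q$, keeping its corners dyadic, until $x^\star$ is its only maximiser. The Łojasiewicz inequality for $r$ and $|x-x^\star|^2$ gives an integer $m$ and $c'>0$ with $r(x)\ge c'|x-x^\star|^m$ on $Q\cap\mathcal X$. Let $P$ be the Taylor polynomial of $f$ of degree $m$ at $x^\star$. Then, for $x\in Q\cap\mathcal X$,
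$$|f(x)-P(x)|=O(|x-x^\star|^{m+1})=O\big(|x-x^\star|\,r(x)\big).$$
Shrinking $Q$ once more around $x^\star$ proves the claim. ∎

For both parts of the theorem, note that $\sum_ub_u\le4E$ and $\sum_uD_u^2\le2T^{1/4}$.

*Part (a).* Let $B=\max_{\mathcal X}|f|$, and let $i$ be the position of the pair $(Q,m)$ from Lemma C.1 in the enumeration. The corresponding candidate has $b=\sigma_0\sqrt T/i^2$, so its threshold $\tau_0$ tends to infinity with $T$. Hence there is $T_f$, independent of $\delta$, such that for $T\ge T_f$ the candidate belongs to $\mathcal U$ and $8\tau_0\ge2B$. It is then $0$-well-specified, with
$$\Delta=\sigma_0i^2D\ln(m+2)/\sqrt T .$$
Lemma B.4 with $z=C_1\kappa^2\Delta$ gives the stated bound. For $T<T_f$, use $R_T\le2BT_f$. Since the algorithm does not depend on $\delta$, integrating the tail bound gives $\mathbb ER_T=O(\sqrt T)$.

*Part (b).* Since $R_T\le2BT$, we may assume $T\ge H^C$ for a large $C$. Apply Proposition 2.1 on the whole cube, with $h=\sqrt d/\theta_{\min}$ and $\Xi=4\sqrt{\ln T}$. It gives $\eta_m\le CB/T$ whenever $m\ge\max\{e^2h\Xi,\ln T\}$.

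The first global candidate that satisfies this condition has degree at most $CM$ and position at most $C\ln M$. It belongs to $\mathcal U$ because $T\ge H^C$. It satisfies
$$\Delta\le C\sigma_0^2M^d\ln^3M/E,\qquad T\sqrt D\,\eta_m\le CBT^{1/16}\le E .$$
Also $\mathrm{Rem}\le C\kappa E$. Lemma B.4 gives the first claim.

For $m=\lceil4\ln T/\ln\ln T\rceil$ and $T\ge T_0(d,\theta)$, we have $eh\Xi/(m+1)\le(\ln T)^{-1/4}$, so again $\eta_m\le CB/T$. We may then use the first global candidate, for which $\Delta\le C\sigma_0^2N_T\ln\ln T/E$. ∎

## D Proof of Theorem 4.2

Let $m=\lfloor\nu\rfloor$ and $v=\sigma_0^2\binom{m+d}d\ln(m+2)$. All candidates of grid $j$ have the same accuracy $\Delta_j=vK_j/(Ew_j)$. Let $\bar c_j$ be the sum of their values $c_u(z)$, divided by $K_j$. Sums over $j$ run over used grids, so
$$\sum_ub_uc_u(z)=E\sum_jw_j\bar c_j,\qquad\bar c_j\le\min\{1,\sqrt{\Delta_j/z}\}.\tag{6}$$

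A *ray* is a set $\{j^0+n\mathbf 1:n\ge0\}$ with $\min j^0=0$. Along a ray, the skew $s$ and weight $w$ are constant, while $K_j$ and $\Delta_j$ grow by the factor $2^d$ at each step. At most $d^2(1+s)^{d-2}$ rays have skew $s$. Therefore
$$\sum_{\text{rays}}w\,(1+s)\le C,\qquad|\mathcal U|\le\sum_{\text{rays}}2w\bar K\le C\bar K.\tag{7}$$

We use the multivariate Remez inequality [24]: for a cube $Q$, a subset $Y\subset Q$ of positive volume and $P\in\mathcal P_n$,
$$\sup_Q|P|\le(4d\,|Q|/|Y|)^n\sup_Y|P|.\tag{8}$$

Fix a grid $j^\star$ and put $J=\max j^\star$. Suppose that on each cube $Q$ of grid $J\mathbf 1$ there is $P_Q\in\mathcal P_m$ with $|r-P_Q|\le\eta$. Define $\omega(x)=\sup_Q|P_Q|$ for $x$ in the interior of $Q$. Let $\beta=1/(4m+4)$ and $\psi(t)=\min\{t,1/t\}^\beta$, with $\psi(0)=0$. The sum of $\psi$ over any geometric sequence of ratio $2^d$ is at most $C$.

**Lemma D.1.** *If $\min j\ge J$ and $\Delta_j\ge\eta$, then*
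$$\bar c_j\le C\Big[\int_{[0,1]^d}\psi\big(\omega(x)/\Delta_j\big)dx+\frac\eta{\Delta_j}+2^{-\beta(\min j-J)}\Big].\tag{9}$$
*If $z\ge\max\{\eta,\Delta_{j^\star}\}$, then along any ray of skew $s$,*
$$\sum_j\bar c_j\le C\big(1+s+s(j^\star)\big).\tag{10}$$

*Proof.* Grid $j$ refines grid $J\mathbf 1$. We bound the average of $c_u(z)$ over the boxes inside one cube $Q$, counting boxes that miss $\mathcal X$ as zero.

**Case 1: $\omega\le\Delta_j$.** Every candidate in $Q$ has $r_u^+\le\omega+\eta$. Thus $c_u(z)\le\psi(\omega/\Delta_j)+\eta/\Delta_j$.

**Case 2: $\omega>\Delta_j$.** Put $y=\sqrt{\omega\Delta_j}\ge\eta$. A candidate with $r_u^->y$ has $c_u(z)\le(\Delta_j/\omega)^{1/4}\le\psi(\omega/\Delta_j)$. Any other candidate contains a point where $|P_Q|\le2y$. By equivalence of norms on $\mathcal P_m$, we have $|\nabla P_Q|\le C2^J\omega$ on $Q$. The whole box of such a candidate therefore lies in
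$$\{x\in Q:|P_Q(x)|\le\varepsilon\omega\},\qquad\varepsilon=2\sqrt{\Delta_j/\omega}+C2^{J-\min j}.$$
By (8) with $n=m+1$, these boxes fill a fraction of $Q$ that is at most
$$4d\,\varepsilon^{4\beta}\le C\big[\psi(\omega/\Delta_j)+2^{-\beta(\min j-J)}\big].$$
Each has $c_u(z)\le1$. Averaging over the cubes $Q$ proves (9).

For (10), the grids with $\Delta_j\le z$ contribute at most $C$, by (6). Those with $\Delta_j>z$ and $\min j\ge J$ contribute at most $C$, by summing (9). Every remaining grid has $\min j<J$ and $\Delta_j>\Delta_{j^\star}$. The latter implies
$$2^{d(\min j+3s)}\ge K_j/w_j>K_{j^\star}\ge2^{d(J-s(j^\star))}.\tag{11}$$
There are thus at most $3s+s(j^\star)$ remaining grids, and each contributes at most 1. ∎

*Part (b).* As before, assume $T\ge H^C$ for a large $C$. Put
$$K_*=\rho^{\frac d{\nu+d}}\big(L_0^2T/\sigma_0^2\big)^{\frac d{2\nu+d}},\qquad z_*=\rho^{\frac d{\nu+d}}E/T .$$
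Substitution shows that $z_*=\sigma_0^2K_*/E=\rho L_0K_*^{-\nu/d}$.

Let $h=(K_*\theta_1\cdots\theta_d)^{-1/d}$ and $j_i^\star=\lceil\log_2(1/(h\theta_i))\rceil$. Since $T\ge H^C$, we have $h\theta_{\max}\le1$, so $j^\star$ is a valid grid. It satisfies
$$K_{j^\star}\le2^dK_*,\qquad s(j^\star)\le1+\log_2(\theta_{\max}/\theta_{\min}),\qquad1/w_{j^\star}\le C\chi .$$
This grid is used, because $\bar K/K_*$ grows as a positive power of $T$ and $T\ge H^C$. Moreover, $\Delta_{j^\star}\le C\chi z_*$.

The boxes of grids $j^\star$ and $J\mathbf 1$ have $i$th side at most $h\theta_i$. By Proposition 2.1, the approximation error on all of them is at most
$$\eta=CBh^\nu=CLK_*^{-\nu/d}\le Cz_* .$$
A box of grid $j^\star$ that contains a maximiser is therefore $\eta$-well-specified. Lemmas B.4 and D.1 both apply with $z=C\kappa^2\chi z_*$. By (6), (7) and (10),
$$\sum_ub_uc_u(z)\le CE\big(1+s(j^\star)\big)\le C\chi E .$$
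Finally, $\sqrt T$ and $\bar K$ are smaller than $T^\alpha$ by a power of $T$, so $\mathrm{Rem}\le E$ for $T\ge H^C$. Lemma B.4 now gives (b).

*Part (a).* Fix $f$ and $\delta$, and let $z_0=E/T$. Let $\eta_J$ be the largest value of $\eta_m(f,Q)$ over the cubes of grid $J\mathbf 1$. Proposition 2.1 gives $\eta_J=o(2^{-J\nu})$.

For fixed $\varepsilon>0$, choose $2^{dJ}$ within a factor $2^d$ of $\varepsilon T^{d/(2\nu+d)}$. Then $\eta_J=o(z_0)$, and $\Delta_{J\mathbf 1}\le C'\varepsilon z_0$ with $C'$ independent of $\varepsilon$. Letting $\varepsilon$ decrease slowly with $T$, we obtain $J=J(T)\to\infty$ such that
$$\zeta:=\Delta_{J\mathbf 1}+\eta_J=o(z_0).$$
Set $z'=\zeta^{2/3}z_0^{1/3}$ and $z=\zeta^{1/3}z_0^{2/3}$. Then $\zeta/z'$, $z'/z$ and $z/z_0$ all tend to zero.

For large $T$, the grid $j^\star=J\mathbf 1$ is used, and Lemmas B.4 and D.1 apply with $\eta=\eta_J$ and this $z$. Both $Tz$ and $\mathrm{Rem}$ are $o(E)$. It remains to show that $\sum_jw_j\bar c_j\to0$. By (7), (10) and dominated convergence, it suffices to show that $\sum_j\bar c_j\to0$ along each fixed ray.

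The grids with $\Delta_j\le z'$ contribute at most $C\sqrt{z'/z}\to0$. The other grids have $\Delta_j/\Delta_{J\mathbf 1}\ge z'/\zeta\to\infty$. By the first inequality in (11), $\min j-J\to\infty$ uniformly over them. Thus (9) applies to them, and its last two terms sum to $o(1)$. Its first terms sum to the integral of
$$\Psi_T(x)=\sum_{j:\,\Delta_j>z'}\psi\big(\omega(x)/\Delta_j\big)\le C .$$
We claim that $\Psi_T\to0$ almost everywhere.

- Suppose $r(x)\ne0$. Then $\omega(x)\ge|r(x)|-\eta_J$ is eventually bounded away from zero, while every used grid has $\Delta_j\le v\bar K/E\to0$. Hence $\Psi_T(x)\le C\big(v\bar K/(E\omega(x))\big)^\beta\to0$.
- For almost every $x$ with $r(x)=0$, the Lebesgue density theorem shows that $\{r=0\}$ eventually fills at least half of the cube $Q$ containing $x$. On that set $|P_Q|\le\eta_J$, so (8) gives $\omega(x)\le C\eta_J$. Hence $\Psi_T(x)\le C(\eta_J/z')^\beta\to0$.

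Dominated convergence gives $\int\Psi_T\to0$. As $\delta$ was arbitrary, $R_T/T^\alpha\to0$ in probability.

By (b), there is $C'$ independent of $T$ and $\delta$ such that $R_T/T^\alpha\le C'\ln^C(e/\delta)$ with probability at least $1-\delta$. The ratios are therefore uniformly integrable, and $\mathbb ER_T=o(T^\alpha)$. ∎

## E Unknown Noise Scale and Horizon

Suppose the noise is independent $N(0,\sigma^2)$. Query one point $n_0$ times, let $\sigma_0$ be the sample standard deviation, and run BB on the remaining steps. Conditionally on $\sigma_0$, integrate Theorem 4.2(b) over $\delta$. The result is bounded by a polynomial in $\sigma_0$ and $1/\sigma_0$ whose degree depends only on $d$ and $\nu$.

The variable $(n_0-1)\sigma_0^2/\sigma^2$ is chi-squared with $n_0-1$ degrees of freedom. Thus $\mathbb E(\sigma_0/\sigma)^q$ is finite and independent of $\sigma$ whenever $|q|<n_0-1$. For a large enough $n_0=n_0(d,\nu)$, averaging over $\sigma_0$ gives
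$$\mathbb ER_T\le C\chi\,\rho^{\frac d{\nu+d}}\,V_T(L_0,\sigma)+O(1),$$
uniformly over $\mathcal F(\theta,B)$.

If $T$ is unknown, restart the algorithm with horizons $1,2,4,\dots$. An unfinished run has no more regret than a finished one. Each expected-regret rate above is a positive power of $T$, possibly multiplied by logarithmic or vanishing factors, so it is preserved by summing over the runs.

## F Derivation of Optimality Rates

We prove Theorem 4.3. Write $\bar R_T(f)$ for the expected regret on $f$. The laws of the trajectory under $f$ and $f'$ have divergence
$$\mathrm{KL}(f,f')=\frac1{2\sigma^2}\,\mathbb E_f\sum_{t\le T}\big(f(x_t)-f'(x_t)\big)^2 .$$
By Pinsker's inequality, $\bar R_T$ is continuous in the supremum norm, and hence in the RKHS norm.

*Part (a).* In this part, constants may depend on $\theta$, $B$ and $\sigma$. For $q\in[0,1]^d$, let $f_q=Bk^\theta(\cdot,q)\in\mathcal F(\theta,B)$. On the cube,
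$$f_q^\star-f_q(x)\ge c|x-q|^2,\qquad|f_q(x)-f_{q'}(x)|\le C|q-q'|\big(|x-q|+|q-q'|\big).$$
Let $|q-q'|=T^{-1/4}$. The regrets of any one trajectory under $f_q$ and $f_{q'}$ add up to at least $c\sqrt T$. Also
$$\mathrm{KL}(f_q,f_{q'})\le C\big(1+\bar R_T(f_q)/\sqrt T\big).$$
If $\bar R_T(f_q)\le\sqrt T$, the Bretagnolle–Huber inequality $\int\min\{d\mathbb P,d\mathbb P'\}\ge\frac12e^{-\mathrm{KL}}$ yields
$$\bar R_T(f_q)+\bar R_T(f_{q'})\ge3c_0\sqrt T,\tag{12}$$
with $c_0\in(0,1/3)$ independent of $q$, $q'$ and $T$. Otherwise (12) is trivial.

Suppose $\bar R_T(f_q)=o(\sqrt T)$ for every $q$. Then the closed sets
$$\{q:\bar R_T(f_q)\le c_0\sqrt T\text{ for all }T\ge n\},\qquad n\ge1,$$
cover the cube. By Baire's theorem, one of them contains a ball. This contradicts (12) for large $T$.

For the Matérn parts, fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals 1 near the origin. The squared RKHS norm of $\phi((\cdot-q)/(h\theta))$ is a constant multiple of
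$$\int h^{2d}|\hat\phi(h\xi)|^2(2\nu+|\xi|^2)^{\nu+d/2}d\xi,$$
which is at most $Ch^{-2\nu}$ for $h\le1$.

Fix $\varrho>0$ and a box $Y\subset[0,1]^d$ of positive volume. For small $\Delta>0$, take $h=(C\Delta/\varrho)^{1/\nu}$. We can then place
$$K\ge\max\Big\{4,\ \frac{c|Y|(\varrho/\Delta)^{d/\nu}}{\theta_1\cdots\theta_d}\Big\}$$
such bumps $\phi_i$ in $Y$, with disjoint supports and $\|2\Delta\phi_i\|\le\varrho$.

**Lemma F.1.** *Suppose $f_0\ge f_0^\star-\Delta$ on $Y$, and let $n$ be the expected number of queries in $Y$ under $f_0$. If $16\Delta^2n\le\sigma^2K$, then $\bar R_T(f_0+2\Delta\phi_i)\ge T\Delta/2$ for some $i$.*

*Proof.* Under $f_0$, the support of some $\phi_i$ receives at most $n/K\le T/4$ queries in expectation. Put $f_i=f_0+2\Delta\phi_i$. Then $\mathrm{KL}(f_0,f_i)\le2\Delta^2n/(\sigma^2K)\le1/8$, so the total variation distance is at most $1/4$. Under $f_i$, the support therefore receives at most $T/2$ queries in expectation. Every other query has regret at least $\Delta$. ∎

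*Part (b).* Let $\mathcal F_0$ be the set of functions of norm less than $B$ that equal their maximum over the cube on some box of positive volume. It contains zero, and its closure is a complete metric space.

If the claim fails, this closure is covered by the closed sets
$$\{f:\bar R_T(f)\le n\varepsilon_TT^\alpha\text{ for all }T\},\qquad n\ge1 .$$
By Baire's theorem, one of them contains every member of $\mathcal F_0$ within distance $\varrho$ of some $f_0\in\mathcal F_0$, where $0<\varrho<B-\|f_0\|$.

Let $Y$ be a box on which $f_0$ is maximal. The bumps have flat tops, so each $f_0+2\Delta\phi_i$ belongs to $\mathcal F_0$. There are at most $T$ queries in $Y$, so Lemma F.1 applies with $\Delta=c'T^{-\nu/(2\nu+d)}$ for a small $c'>0$ and all large $T$. It produces regret at least $c'T^\alpha/2$, which contradicts $\varepsilon_T\to0$.

*Part (c).* Let $Y$ be the half of the cube with first coordinate at least $1/2$. Let $\phi_0$ be a fixed smooth bump of height 1 supported in the interior of the other half. Take $f_0=\Delta\phi_0$ and $\varrho=B/2$, so that $K\ge c(L/\Delta)^{d/\nu}$.

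Both choices of $\Delta$ below tend to zero. For large $T$, the function $f_0$ therefore lies in $\mathcal F(\theta,B/2)$ and in the given ball of roughness $L_0$, and each $f_0+2\Delta\phi_i$ lies in $\mathcal F(\theta,B)$.

Since $n\le T$, Lemma F.1 applies with $\Delta=cV_T(L,\sigma)/T$. This proves the first claim.

Under $f_0$, each query in $Y$ has regret $\Delta$. The additional hypothesis thus gives $n\le\Lambda V_T(L_0,\sigma)/\Delta$, and Lemma F.1 applies with
$$\Delta=cL^{\frac d{\nu+d}}\Big(\frac{\sigma^2}{\Lambda V_T(L_0,\sigma)}\Big)^{\frac\nu{\nu+d}} .$$
Since $V_T(L_0,\sigma)^{2\nu+d}=\sigma^{2\nu}L_0^dT^{\nu+d}$, the resulting lower bound $T\Delta/2$ is the second claim. ∎
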